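# Higher Order Inference in Almost-Linear Time: Approximating the LP Relaxation of Associative Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative hierarchical networks describe labelling problems whose cliques contain tens of thousands of variables. Their linear programming (LP) relaxation has been regarded as too expensive to solve, and inference has relied on move making instead.

We show that the relaxation can be solved to within a factor $1+\varepsilon$ in deterministic time $N^{1+o(1)}/\varepsilon^2$, where $N$ is the size of the LP. This holds for any depth, clique size and number of labels, provided that costs are polynomially bounded non-negative integers and edge weights do not depend on the label. Label dependent weights, label costs, concave counting potentials and general associative tables are also covered, with a further factor $\rho^2$ in the running time for an explicit parameter $\rho$. For $k$ labels and label independent weights, rounding gives a labelling whose expected energy is within $(1+\varepsilon)(k-1)$ of the minimum. Under the Unique Games Conjecture it is NP-hard to improve on $k-1$.

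## 1 INTRODUCTION

Maximum a posteriori (MAP) inference in large Markov networks is usually approached in one of two ways. Move making algorithms are fast, but stop at local minima. LP relaxations supply lower bounds and many of the strongest approximation guarantees, but are slow to solve.

The contrast is sharpest for higher order models. Russell et al. (2010) studied Associative Hierarchical Networks (AHNs), which contain the associative Markov networks of Taskar et al. (2004) and the $P^n$ and Robust $P^n$ models (Kohli et al., 2007, 2008). They set standard LP methods aside because of the size of the problems, found message passing slow to converge, and developed graph cut moves instead. Their aim was inference that is both fast and bounded, however large the cliques.

In this paper we show that, asymptotically, the LP itself meets this aim. Theorem 1 gives a $(1+\varepsilon)$-approximation to the relaxation in time $N^{1+o(1)}\rho^2/\varepsilon^2$, for polynomially bounded integer costs. The parameter $\rho$ equals $1$ for every AHN with label independent weights and Potts type edges within its layers. For these networks Theorem 2 gives the MAP guarantee $(1+\varepsilon)(k-1)$ in the same time, which matches the known Unique Games hardness.

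The main difficulty is the *free label* of the auxiliary variables. A free parent pays nothing on the edges to its children, so these edges are directed, and heavy edges may join differently labelled variables at no cost. Making them symmetric can inflate the pairwise cost by a factor comparable to the clique size.

We therefore measure each edge by the force that it currently exerts, rather than by its weight. We also add one label, which stands for the best solution found so far. Our central result is that once no cut gains more than a small fraction of the force crossing it, the current fractional labelling is close to the *global* optimum of the LP. The fraction depends only on $\varepsilon$ and $\rho$. The dynamic data structure of van den Brand et al. (2024) then finds the required cuts quickly.

**Outline of the paper** Section 2 fixes notation. Section 3 defines the model and states the theorems. Section 4 reviews earlier work and introduces the extra label. Section 5 constructs the moves and proves Theorem 1. Section 6 treats rounding and the limits of the approach, and section 7 concludes.

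## 2 NOTATION

The label set is $\mathcal L$, with $|\mathcal L|=k\ge2$. The free label is $F$, and $\mathcal L^e=\mathcal L\cup\{F\}$. The variables of all layers are indexed by $\mathcal V$. We identify the state of a variable $v$ with a set $X_v\subseteq\mathcal L$, so that label $l$ is $\{l\}$ and $F$ is the empty set.

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. A tuple is *constant* if all its entries are equal. A quantity is *polynomially bounded* if it is at most $N^{O(1)}$, with $N$ the size defined in (4).

## 3 ASSOCIATIVE HIERARCHICAL NETWORKS

**Existing models** A Robust $P^n$ potential has an auxiliary variable, which pays $\gamma^l$ for label $l$ and $\gamma^{\max}$ for $F$. If it takes label $l$, it also pays a weight for each child that does not take $l$. An AHN stacks such potentials to any depth, and the cliques may overlap. It also has Potts type edges within each layer, which cost $\lambda$ between two different labels of $\mathcal L$, and $\lambda/2$ between a label and $F$.

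**General formulation** We use a larger model, with no layer structure. It has four components.

- An *ordinary variable* $v$ takes one state $a$ from a non-empty domain $D_v\subseteq\mathcal L^e$, at cost $c_{v,a}\ge0$.
- A *set variable* $v$ takes any $X_v\subseteq\mathcal L$, at cost $\sum_{l\in X_v}c_{v,l}$, where $c_{v,l}\ge0$. For these variables we put $D_v=\mathcal L^e$ and $c_{v,F}=0$.
- An *arc* $e=(u,v)\in\mathcal A$, with $u\ne v$, has weights $w_{e,l}>0$ for $l\in\mathcal L$.
- A *table* $q$ has a scope $V_q$ of ordinary variables and an explicitly listed function $\psi_q$ on $T_q=\prod_{v\in V_q}D_v$. The function is zero on constant tuples and positive on all others. Identically zero tables are discarded.

The energy is
$$E(X)=\sum_v c_v(X_v)+\sum_{e=(u,v)}\ \sum_{l\in X_u\setminus X_v}w_{e,l}+\sum_q\psi_q(X_{V_q}),\tag{1}$$
where $c_v(X_v)$ is the unary cost just described.

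An inter-layer edge of an AHN is an arc from parent to child. A Potts type edge is a pair of opposite arcs of weight $\lambda/2$. Metric, semi-metric and truncated convex edges are tables.

Set variables give further higher order potentials. A label cost (Delong et al., 2012) is a set variable that receives a heavy arc from every pixel. Set variables of zero cost express $\sum_l f(S_l)$, where $S_l$ is the set of pixels labelled $l$ and $f$ is a directed cut function minimised over auxiliary vertices. For example, a concave function of $|S_l|$ that vanishes at $0$ and at the clique size needs one set variable per breakpoint.

**The relaxation** Let $h_{v,F}=k-1$ for set variables, and $h_{v,a}=0$ in all other cases. The LP has variables $\mu_{v,a}\ge-h_{v,a}$ for $a\in D_v$, with $\sum_a\mu_{v,a}=1$. We set $\mu_{v,a}=0$ outside $D_v$. Each table has a distribution $\pi_q$ on $T_q$ with marginals $\mu_v$. The objective is
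$$\Lambda(\mu,\pi)=\sum_{v,a}c_{v,a}\mu_{v,a}+\sum_{e=(u,v)}\sum_{l\in\mathcal L}w_{e,l}(\mu_{u,l}-\mu_{v,l})^++\sum_q\langle\psi_q,\pi_q\rangle,\tag{2}$$
and its minimum is $\Lambda^*\le\min E$.

For ordinary variables this is the usual local polytope relaxation, because the cheapest coupling on an arc puts mass $\min(\mu_{u,l},\mu_{v,l})$ on $(l,l)$. For a set variable, $\mu_{v,F}$ is only a slack for the constraint $\sum_l\mu_{v,l}\le k$. Truncating every $\mu_{v,l}$ at $1$ does not increase (2), so we may equally take $\mu_{v,l}\in[0,1]$.

Let $m=k$ if there are set variables, and $m=1$ otherwise. Let $\psi_q^{\max}$ and $\psi_q^{\min}$ be the largest and smallest positive values of $\psi_q$. Define
$$\rho=\max\Big\{m,\ \ m\max_{e,l,l'}\frac{w_{e,l}}{w_{e,l'}},\ \ \max_q\frac{|V_q|\,\psi_q^{\max}}{\psi_q^{\min}}\Big\},\tag{3}$$
$$N=k(|\mathcal V|+|\mathcal A|)+\sum_q|V_q||T_q|.\tag{4}$$
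The parameter $\rho$ involves neither the unary costs, which include $\gamma^l$ and $\gamma^{\max}$, nor ratios between different arcs.

**Theorem 1.** *Suppose that all costs and weights in (1) are polynomially bounded integers, and that $N^{-O(1)}\le\varepsilon\le1$. A deterministic algorithm finds a feasible $(\mu,\pi)$ with $\Lambda(\mu,\pi)\le(1+\varepsilon)\Lambda^*$ in time $N^{1+o(1)}\rho^2/\varepsilon^2$.*

In particular, $\Lambda(\mu,\pi)/(1+\varepsilon)$ is a lower bound on the MAP energy, and is within a factor $1+\varepsilon$ of the best bound that the relaxation can give.

**Theorem 2.** *If in addition there are no set variables, a labelling of expected energy at most $(1+\varepsilon)\rho(k-1)\min E$ can be found in the same time.*

## 4 INFERENCE

**Move making** Bounds for $\alpha$-expansion (Boykov et al., 2001) on $P^n$ potentials grow with the clique size or the number of labels (Gould et al., 2009; Dokania and Kumar, 2015). Russell et al. (2010) state a bound of 4 for AHNs. However, their reparameterisation can give the free label a negative unary cost, and the bound fails in general.

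To see this, take labels $0,\dots,k-1$ and $k-1$ pixels. Pixel $i$ may take label $i$ at cost $0$, or label $0$ at cost $1$. Add one clique with unit weights, $\gamma^l=0$ and $\gamma^{\max}=1$. For $k\ge3$ the minimum energy is $1$. The all-$0$ labelling costs $k-1$, and no expansion, swap or range move improves it.

**Solving the relaxation** TRW-S (Kolmogorov, 2006) need not reach the LP optimum. Smoothed first order methods do converge (Jojic et al., 2010; Lee et al., 2020), but their error bounds are additive and grow with the size of the network, however small $\Lambda^*$ is. Osokin and Vetrov (2015) use one graph cut per label inside a dual ascent. Exact solution is as hard as general linear programming, even for the Potts model (Průša and Werner, 2017). We know of no earlier almost-linear time approximation scheme for AHNs, or for Robust $P^n$ energies with arbitrary unary costs.

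**Flow algorithms** Our descent follows the $\ell_1$ interior point method of Chen et al. (2022), in the cut based form of van den Brand et al. (2024). Li (2026) uses the same data structure to maintain balancing weights on a directed graph, and these weights are close in spirit to our forces. All three works concern a single commodity.

Fast approximation schemes are also known for multi-commodity flow (Sherman, 2017; Chen et al., 2025), where the commodities share edge capacities. In (2) the labels are instead tied together by an equation at every variable. The extra label below, and the analysis of section 5.2, deal with these equations.

### 4.1 THE INCUMBENT AS AN EXTRA LABEL

Fix a feasible solution $(\mu^0,\pi^0)$ of value $P_0>0$, called the *incumbent*. As in a fusion move (Lempitsky et al., 2010), each variable may copy it. We represent this choice by a new label $\star$.

Assign each arc to its tail, and each table to one variable of its scope. Let $c_{v,\star}$ be the incumbent's unary cost at $v$, plus its cost on the arcs and tables assigned to $v$. Then $\sum_vc_{v,\star}=P_0$. Put $w_{e,\star}=m\max_lw_{e,l}$, so that
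$$w_{e,\star}\le\rho\,w_{e,a}\qquad\text{for all }a\in\mathcal L\cup\{\star\}.\tag{5}$$

A *point* $p$ has unconstrained real coordinates $p_{v,a}$ for $a\in D_v$, and $p_{q,\tau}$ for $\tau\in T_q$. There is also a *ground* coordinate $p_o=0$, and any coordinate that does not exist is read as $p_o$. We abbreviate
$$p_{v,\star}=1-\sum_{a\in D_v}p_{v,a},\qquad d_{q,v,a}(p)=p_{v,a}-\sum_{\tau:\,\tau_v=a}p_{q,\tau}.$$

We penalise a collection of affine functions $t_r$, called *rows*. Each is written as a constant plus a sum $\sum_{(i,j)\in J_r}(p_i-p_j)$ of differences, as shown below. A lone coordinate counts as a difference with $p_o$.

| Row | $t_r(p)$ | Weight $w_r$ |
|---|---|---|
| arc row $(e,l)$ | $(p_{u,l}-p_{v,l})$ | $w_{e,l}$ |
| arc row $(e,\star)$ | $p_{u,\star}-p_{v,\star}=\sum_{a\in\mathcal L^e}(p_{v,a}-p_{u,a})$ | $w_{e,\star}$ |
| table rows, $v\in V_q$, $a\in D_v$ | $\pm d_{q,v,a}=\pm\big[(p_{v,a}-p_{q,(a,\dots,a)})-\sum_{\tau\text{ non-constant},\,\tau_v=a}p_{q,\tau}\big]$ | $\psi_q^{\max}$ |
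| sign row $(v,a)$, $a\in D_v$ | $-p_{v,a}-h_{v,a}$ | $H$ |
| sign row $(v,\star)$ | $-p_{v,\star}=-1+\sum_{a\in D_v}p_{v,a}$ | $H$ |
| sign row $(q,\tau)$ | $-p_{q,\tau}$ | $H$ |

We omit differences $p_o-p_o$, and any row left empty. Let $b_r=|J_r|$ and $R=\sum_rb_r$, so that $R=O(N)$. Define
$$P(p)=\sum_v\sum_{a\in D_v\cup\{\star\}}c_{v,a}p_{v,a}+\sum_q\langle\psi_q,p_q\rangle+\sum_rw_r\,t_r(p)^+.\tag{6}$$
Let $W$ be the sum of all unary costs (including those of $\star$), all table entries, and the weights of all arc and table rows. We take $H=4W$.

A point is *valid* if no sign row is positive. At a valid point every term of (6) is non-negative. The origin is valid, and $P(0)=P_0$. An optimal LP solution is a valid point $p^*$ with $P(p^*)=\Lambda^*$.

**Lemma 1.** *Let $\nu$ be the sum of $t_r(p)^+$ over the sign rows. In $O(N)$ operations one can find a valid point $\bar p$ with $\|p-\bar p\|_1\le2\nu$ and $P(p)\ge P(\bar p)+H\nu/2$.*

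**Proof** At each variable, the numbers $p_{v,a}+h_{v,a}$ and $p_{v,\star}$ have a fixed positive sum. Raise the negative ones to zero, and lower positive ones by the same total. Also raise each negative $p_{q,\tau}$ to zero. The total movement is at most $2\nu$. It removes the penalty $H\nu$, and changes the rest of (6) by at most $2W\nu=H\nu/2$. □

**Lemma 2.** *From a valid point $y$ one can compute, in $O(N)$ operations, a feasible $(\mu,\pi)$ with $\Lambda(\mu,\pi)\le P(y)$. Hence $\min_pP(p)=\Lambda^*$.*

**Proof** Put $\mu_{v,a}=y_{v,a}+y_{v,\star}\mu^0_{v,a}$. The unary costs are linear in $\mu$, and are covered by the first sum in (6). On an arc,
$$(\mu_{u,l}-\mu_{v,l})^+\le(y_{u,l}-y_{v,l})^++y_{u,\star}(\mu^0_{u,l}-\mu^0_{v,l})^++(y_{u,\star}-y_{v,\star})^+\mu^0_{v,l}.$$
Multiply by $w_{e,l}$ and sum over $l$. The first term is covered by the rows $(e,l)$, and the second by the arc's share of $c_{u,\star}$. The third is covered by the row $(e,\star)$, because $\sum_l\mu^0_{v,l}\le m$. At set variables we then truncate each $\mu_{v,l}$ at $1$ and reset the slack $\mu_{v,F}$.

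For a table, remove mass from $y_q$ until each of its marginals is at most $y_{v,a}$. This removes at most $\sum_{v,a}d_{q,v,a}^-$. Then add $s\pi_q^0$, where $s=\min_{v\in V_q}y_{v,\star}$. The marginals are now at most $\mu_v$.

At a variable attaining this minimum, $1-s-\sum_\tau y_{q,\tau}=\sum_ad_{q,v,a}$. The mass still missing is therefore at most $\sum_{v,a}|d_{q,v,a}|$. Supply it by a greedy coupling of the remaining marginals. The resulting cost is at most
$$\langle\psi_q,y_q\rangle+s\langle\psi_q,\pi^0_q\rangle+\psi_q^{\max}\sum_{v,a}|d_{q,v,a}|,$$
and each of these terms is covered by (6). The last claim of the lemma follows from Lemma 1. □

## 5 FRACTIONAL MOVES AND THEIR OPTIMALITY

In sections 5.1 to 5.3 we assume that $P_0\ge2R$. We also assume that the costs, the row weights and the reciprocals of the row weights are polynomially bounded. Section 5.4 arranges this by scaling.

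### 5.1 CONSTRUCTION OF THE MOVES

For each row define
$$\phi_r(t)=\frac1{\max(1/w_r,\,-t/b_r)}.$$
Let $\Psi$ be obtained from (6) by replacing each $w_rt_r^+$ with $\int_0^{t_r}\phi_r$. This is a logarithmic barrier whose slope is capped at $w_r$.

At the current point $p$, the *force* of row $r$ is $f_r=\phi_r(t_r(p))\in(0,w_r]$. Write $g=\nabla\Psi(p)$, and define the *length* of a vector by
$$\|\Delta\|=\sum_rf_r\sum_{(i,j)\in J_r}|\Delta_i-\Delta_j|,\qquad\Delta_o=0.\tag{7}$$

A *move* adds one small number to every coordinate in some set. It thus exchanges a little mass between the incumbent and the chosen labels, and its length is proportional to the weight of a cut in an undirected graph. We call $p$ *$\delta$-stationary* if $\langle g,\Delta\rangle\ge-\delta\|\Delta\|$ for every $\Delta$.

We need three properties of $\Psi$.

**Small moves** The function $1/\phi_r$ is $(1/b_r)$-Lipschitz. If $f_r|s|\le1/2$, it follows that $\phi_r(t_r+s)\le2f_r$ and $|\phi_r(t_r+s)-f_r|\le2f_r^2|s|$. Integrating and summing over the rows gives
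$$\Psi(p+\Delta)\le\Psi(p)+\langle g,\Delta\rangle+\|\Delta\|^2\qquad\text{whenever }\|\Delta\|\le1/2.\tag{8}$$

**Range** Since $\min(w,b/s)\le2/(1/w+s/b)$, we have
$$P-2\sum_rb_r\ln(1+w_rt_r^-)\le\Psi\le P.$$
A valid point $y$ has $|y_{v,a}|\le k$ and $y_{q,\tau}\le1+P(y)/\psi_q^{\max}$. By Lemma 1, every coordinate of an arbitrary point $p$ is therefore at most $N^{O(1)}(1+P(p))$ in absolute value.

If $\Psi(p)\le P_0$, this gives $P(p)\le P_0+O(R\log N)+2R\ln(1+P(p))$. So $P(p)$, the coordinates, the forces and their reciprocals are all polynomially bounded, and
$$\Psi(p)\ge\Lambda^*-O(N\log N).\tag{9}$$

**Comparison** Define the *slack* of a point $y$ as $S(y)=\sum_rf_r\,t_r(y)^-\ge0$, with the forces still taken at $p$. Each row satisfies
$$f_rt_r(p)\ge w_rt_r(p)^+-b_r\qquad\text{and}\qquad f_rt_r(y)\le w_rt_r(y)^+-f_rt_r(y)^-.$$
Hence $\langle g,y-p\rangle\le P(y)-P(p)+R-S(y)$. If $p$ is $\delta$-stationary, then for every $y$,
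$$S(y)\le P(y)-P(p)+R+\delta(\|y\|+\|p\|).\tag{10}$$

### 5.2 OPTIMALITY

By (10), a stationary point is nearly optimal provided that $\|p\|$ and $\|p^*\|$ are small. Low cost does not imply this, because an arc from a free variable to a labelled one has length but no cost. We control these arcs with a second comparison point.

For a valid $y$, define its *companion* $\hat y$ by halving the coordinates $y_{v,F}$ and $y_{q,(F,\dots,F)}$, and setting all other coordinates to zero. Thus $\hat y_{v,\star}=1-y_{v,F}/2$. The companion follows the incumbent, except that it is partly free wherever $y$ is.

**Lemma 3.** *If $y$ is valid then so is $\hat y$, and*
$$\|\hat y\|\le\|y\|,\qquad P(\hat y)\le\rho P_0+\tfrac\rho2P(y),\qquad\|y\|\le4\rho P(y)+S(y)+4S(\hat y).\tag{11}$$

**Proof** Validity follows from $-h_{v,F}\le y_{v,F}\le1$. Passing from $y$ to $\hat y$ either halves or cancels each difference in (7), which gives the first inequality.

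For an arc $e=(u,v)$, let $P_e$ be the cost of its rows at $y$. Let $A_e=\sum_{a\in\mathcal L\cup\{\star\}}(y_{u,a}-y_{v,a})^+$, so that $w_{e,\star}A_e\le\rho P_e$ by (5). The differences $y_{u,a}-y_{v,a}$ sum to zero over $\mathcal L^e\cup\{\star\}$. Therefore
$$(y_{v,F}-y_{u,F})^+\le A_e,\qquad\sum_{a\in\mathcal L^e}|y_{u,a}-y_{v,a}|\le2A_e+2(y_{u,F}-y_{v,F})^+.\tag{12}$$

For a table, let $P_q=\langle\psi_q,y_q\rangle+\psi_q^{\max}\sum_{v,a}|d_{q,v,a}(y)|$. Let $n_{v,a}$ be the mass of $y_q$ on non-constant tuples with $\tau_v=a$. Then, using (3),
$$|y_{v,a}-y_{q,(a,\dots,a)}|\le|d_{q,v,a}|+n_{v,a},\qquad\psi_q^{\max}\sum_{v,a}n_{v,a}\le\rho\langle\psi_q,y_q\rangle.\tag{13}$$

We now bound $P(\hat y)$. The unary costs of $\star$ total at most $\rho P_0$, since $\hat y_{v,\star}\le(m+1)/2\le\rho$. The unary costs of $F$ are halved. An arc costs $w_{e,\star}(y_{v,F}-y_{u,F})^+/2$, which is at most $\rho P_e/2$ by (12). A table costs at most $\rho P_q/2$ by (13). This proves the second inequality.

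For the third, we bound the contribution of each row to $\|y\|$.

1. An arc row $(e,l)$ contributes $f_r|t_r(y)|\le w_rt_r(y)^++f_rt_r(y)^-$.
2. An arc row $(e,\star)$ has $t_r(\hat y)^-=(y_{u,F}-y_{v,F})^+/2$. By (12) it contributes at most $2\rho P_e+4f_rt_r(\hat y)^-$.
3. By (13), the rows of a table together contribute at most $2\psi_q^{\max}\sum_{v,a}(|d_{q,v,a}|+2n_{v,a})\le4\rho P_q$.
4. A sign row on a single non-negative coordinate contributes at most $f_rt_r(y)^-$.
5. The only coordinate that can be negative is $y_{v,F}$ at a set variable. Its sign row then contributes at most $f_r(k-1)\le2f_rt_r(\hat y)^-$.
6. A sign row $(v,\star)$ contributes at most $f_r(1+2y_{v,F}^-)\le4f_r(1-y_{v,F}/2)=4f_rt_r(\hat y)^-$.

Summing these bounds gives the claim. □

**Lemma 4.** *If $p$ is $\delta$-stationary and $\delta\le1/(250\rho)$, then*
$$P(p)\le\Lambda^*+R+100\,\delta\rho P_0.\tag{14}$$

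**Proof** Put $B=\max(P(p),P_0)$ and $M=9B+\max(\|\bar p\|,\|p^*\|)$. Each coordinate occurs at most once in any row, and occurs in at most two sign rows. By Lemma 1,
$$\|p-\bar p\|\le(W+2H)\,2\nu=\tfrac92H\nu\le9B.$$
Hence $\|p\|\le M$.

Let $y$ be either $\bar p$ or $p^*$. Then $P(y)\le P(p)\le B$ and $\|\hat y\|\le\|y\|\le M$. Apply (10) to $y$ and to $\hat y$. Using (11), $R\le B$ and $P(p)\ge0$, we obtain
$$S(y)\le B+2\delta M,\qquad S(\hat y)\le\tfrac52\rho B+2\delta M.$$
The last inequality of (11) now gives $\|y\|\le15\rho B+10\delta M$. Thus $M\le24\rho B+10\delta M$, and so $M\le25\rho B$.

Since $S(p^*)\ge0$, inequality (10) yields
$$P(p)\le\Lambda^*+R+50\delta\rho B.$$
The right side is at most $\frac32P_0+\frac15B$. Hence $B\le2P_0$, and (14) follows. □

### 5.3 FINDING A STATIONARY POINT

We use the following published result.

**Min-ratio cut data structure** (van den Brand et al., 2024, Definition 5.2 and the deterministic theorem following it). *Consider an undirected graph with $O(N)$ edges, edge lengths $\ell$, a vertex vector $\tilde g$ summing to zero, and vertex potentials. Suppose that $\ell$, $1/\ell$ and $|\tilde g|$ stay polynomially bounded, and write $\|z\|_\ell=\sum_{ij}\ell_{ij}|z_i-z_j|$. For some $1\le\kappa=N^{o(1)}$, a deterministic data structure supports the following in amortised time $N^{o(1)}$ per operation.*

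- *Edges may be inserted or deleted, an amount of $\tilde g$ may be transferred between two vertices, and a potential may be read.*
- *After each update it returns numbers $\xi\le0$ and $\lambda$ which, for an implicit vertex set $\Gamma$, satisfy*
$$\xi=\langle\tilde g,\mathbf 1_\Gamma\rangle,\qquad\|\mathbf 1_\Gamma\|_\ell\le\lambda,\qquad\frac\xi\lambda\le\frac1\kappa\min_z\frac{\langle\tilde g,z\rangle}{\|z\|_\ell}.$$
- *A toggle adds $\eta\mathbf 1_\Gamma$ to the potentials, up to a common shift, for a given $0<\eta\le1/\lambda$. It reports a set of edges. This set contains every edge whose length times potential difference has changed by at least $1$ since the edge was inserted or last reported. In $T$ toggles there are at most $N^{o(1)}T$ reports.*

We have fixed the detection threshold at $1$. Parallel edges can be avoided by subdividing each edge, giving both halves the original length, and using a smaller constant threshold.

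**Lemma 5.** *Let $\Psi(p)\le P_0$ and $N^{-O(1)}\le\delta\le1$. One can find a $\delta$-stationary point $p'$ with $\Psi(p')\le\Psi(p)$ in time*
$$N^{o(1)}\Big(N+\frac{\Psi(p)-\Psi(p')}{\delta^2}\Big).$$

**Proof** Put $\sigma=\delta/(32\kappa)$. The vertices of the graph are the coordinates together with $o$, and the potentials relative to $o$ are the current point.

Each row stores a force $\tilde f_r$, and has an edge of length $\tilde f_r/\sigma$ for every pair in $J_r$. The vector $\tilde g$ is the gradient computed from the stored forces, extended to $o$ so that it sums to zero.

Each row counts the reports of its edges. When the count reaches $b_r$ we *refresh* the row. We read $t_r$, recompute $\tilde f_r$, update $\tilde g$, reinsert the row's edges and reset the count. This takes $O(b_r)$ operations, which is $O(1)$ per report.

*The stored forces stay accurate.* One toggle changes the weighted difference of an edge by at most $1$. That difference therefore changes by less than $2$ between consecutive reports, and by less than $1$ after the last report. Let $\tilde t_r$ be the value of the row at its last refresh. Before any toggle,
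$$\frac{\tilde f_r}\sigma\,|t_r-\tilde t_r|\le2(b_r-1)+b_r<3b_r.$$
Since $1/\phi_r$ is $(1/b_r)$-Lipschitz, $|\tilde f_r/f_r-1|\le3\sigma$. We allow $4\sigma$, so that stored forces may be rounded to $O(\log N)$ bits. Then for all $\Delta$,
$$|\langle\tilde g-g,\Delta\rangle|\le4\sigma\|\Delta\|,\qquad(1-4\sigma)\|\Delta\|\le\sigma\|\Delta\|_\ell\le(1+4\sigma)\|\Delta\|.$$

*Stopping.* If $\xi\ge-16\sigma^2\lambda$, we stop. In this case every $\Delta$ satisfies
$$\langle g,\Delta\rangle\ge-\big(16\kappa\sigma(1+4\sigma)+4\sigma\big)\|\Delta\|\ge-\delta\|\Delta\|.$$

*Progress.* Otherwise we toggle, choosing $\eta$ to be a power of two with $s=\eta\lambda\in[1/2,1]$. The resulting move $\Delta$ has $\|\Delta\|\le2s\sigma$ and $\langle\tilde g,\Delta\rangle\le-16s\sigma^2$. By (8), $\Psi$ changes by at most
$$-16s\sigma^2+8s\sigma^2+4s^2\sigma^2\le-2\sigma^2.$$

This bounds the number of toggles, and hence the number of all operations. As $\Psi$ never increases, section 5.1 shows that the bounds required by the data structure hold throughout. □

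### 5.4 THE COMPLETE ALGORITHM

We first deal with instances whose optimum is very small.

**Lemma 6.** *Suppose that all costs and weights are integers. Given a feasible solution of value at most $\zeta=1/(100N^3)$, a labelling of zero energy can be found in $O(N)$ operations.*

**Proof** Form a directed graph from the arcs, together with a directed cycle through the scope of each table. Every edge $(u,v)$ of this graph has $\sum_l(\mu_{u,l}-\mu_{v,l})^+\le\zeta$. Write $s_v=\sum_{l\in\mathcal L}\mu_{v,l}$.

Call an ordinary variable *forced* if it cannot take $F$ at zero cost. A forced variable has $s_v\ge1-\zeta$. Let $Q$ consist of the variables on a walk, possibly trivial, from a forced variable to an ordinary one. Then $|s_v-1|\le N\zeta$ on $Q$, and so $\sum_l|\mu_{u,l}-\mu_{v,l}|\le4N\zeta$ on every edge inside $Q$.

In each weakly connected component $K$ of $Q$, choose one variable and let $l_K$ be its label of largest mass. At every variable in $K$ or reachable from $K$, this label has mass at least $1/k-6N^2\zeta>\zeta$. It is therefore available there at zero cost.

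Give the label $l_K$ to all of $K$. A variable outside $Q$ that is reachable from $Q$ is a set variable, and it reaches no ordinary variable. Give it the labels of all components that reach it. Give every remaining variable the empty set. Every term of (1) is then zero. □

**Proof of Theorem 1** Start with any labelling as the incumbent, and repeat the following phase.

1. If the incumbent has value at most $\zeta$ in the original units, finish by Lemma 6.
2. Scale all costs and weights by a power of two so that $8R/\varepsilon\le P_0\le16R/\varepsilon$. The scale factor and its reciprocal are polynomially bounded.
3. Starting from $p=0$, apply Lemma 5 with $\delta_i=2^{-i}/(250\rho)$ for $i=0,1,\dots$. End with the first $i$ such that $2^{-i}\le\varepsilon/4$.
4. Apply Lemmas 1 and 2 to obtain a feasible solution, of value $\Lambda'$. If $\Lambda'\ge P_0/2$, return it. Otherwise make it the incumbent.

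By (14),
$$\Lambda'\le\Lambda^*+\frac{\varepsilon P_0}8+\frac{\varepsilon P_0}{10}\le\Lambda^*+\frac{\varepsilon P_0}4.$$
A solution returned in step 4 therefore satisfies $\Lambda'\le\Lambda^*+\varepsilon\Lambda'/2$, and so $\Lambda'\le(1+\varepsilon)\Lambda^*$. Every earlier phase halves the value of the incumbent, so there are $O(\log N)$ phases.

Before stage $i$ of step 3 we have $\Psi\le P\le\Lambda^*+R+2^{-i}P_0$. This is immediate for $i=0$, and follows from (14) for $i\ge1$. By (9), the stage decreases $\Psi$ by $O(N\log N+2^{-i}N/\varepsilon)$. Since $2^i=O(1/\varepsilon)$, Lemma 5 bounds its running time by
$$N^{1+o(1)}\rho^2\big(4^i+2^i/\varepsilon\big)\le N^{1+o(1)}\rho^2/\varepsilon^2.$$
There are $O(\log N)$ stages in each phase.

Finally, step sizes are powers of two within a polynomial range, and Lemmas 1 and 2 use no division. Each phase therefore adds $O(\log N)$ bits to the entries of the incumbent, and all numbers have polylogarithmic length. □

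## 6 ROUNDING AND LIMITS

**Rounding** We extend the exponential clocks of Buchbinder et al. (2013) to the free label. A variable takes a label only if that label would win however its free mass were allocated. For hypergraph labelling with colour lists, the factor $k-1$ was obtained by Mirzakhani and Vondrák (2015).

**Proof of Theorem 2** Draw independent unit exponential variables $Z_l$ for $l\in\mathcal L$. For a distribution $\mu$ on $\mathcal L^e$, set $\chi(\mu)=l$ if
$$\frac{\mu_l}{Z_l}>\frac{\mu_j+\mu_F}{Z_j}\qquad\text{for all }j\in\mathcal L\setminus\{l\}.$$
At most one label qualifies. If none does, set $\chi(\mu)=F$. Then
$$\Pr[\chi(\mu)=l]=\frac{\mu_l}{1+(k-2)\mu_F},\qquad\Pr[\chi(\mu)=F]=G(\mu_F),\quad\text{where }G(t)=\frac{(k-1)t}{1+(k-2)t}.$$
Here $G(0)=0$ and $0\le G'\le k-1$. We give each variable $v$ the state $\chi(\mu_v)$. This respects the domains, and increases the expected unary cost by a factor of at most $k-1$.

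If $\mu'_l\ge\mu_l$ for all $l\in\mathcal L$, then $\mu'_j+\mu'_F\le\mu_j+\mu_F$ for all $j\in\mathcal L$. In that case $\chi(\mu)=l$ implies $\chi(\mu')=l$.

For an arc $(u,v)$, let $\omega$ be the distribution with $\omega_l=\min(\mu_{u,l},\mu_{v,l})$ for $l\in\mathcal L$. The arc is paid for only if $\chi(\omega)=F$ and $\chi(\mu_u)\ne F$. Moreover, $\chi(\mu_u)=F$ implies $\chi(\omega)=F$. The probability of paying is therefore at most
$$G(\omega_F)-G(\mu_{u,F})\le(k-1)\sum_l(\mu_{u,l}-\mu_{v,l})^+.\tag{15}$$
By (3), the expected cost of the arc is at most $\rho(k-1)$ times its LP cost.

For a table, consider a directed cycle through its scope. A non-constant outcome has $X_u\not\subseteq X_v$ on some edge $(u,v)$ of the cycle. By (15), each edge has this property with probability at most $k-1$ times the non-constant mass of $\pi_q$. The expected cost is thus at most $\rho(k-1)\langle\psi_q,\pi_q\rangle$.

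The rounding takes $O(N)$ arithmetic operations. Applying it to the solution of Theorem 1 completes the proof. □

**The factor $k-1$** Hypergraph labelling with colour lists is a two layer AHN with $\rho=1$. For each fixed $k\ge3$, approximating it within any constant below $k-1$ is NP-hard under the Unique Games Conjecture (Ene and Vondrák, 2014; Mirzakhani and Vondrák, 2015). A proof of the conjecture has recently been announced (OpenAI, 2026).

**Zero weights** Some restriction on label dependent weights is needed. Suppose that $w_{e,l}=0$ were allowed, and consider solutions of zero cost with three labels. The following constraints can then be imposed.

- Two opposite arcs enforce $\mu_{u,l}=\mu_{v,l}$ for a single label $l$.
- A variable with domain $\{l,l'\}$ turns a value $x$ on label $l$ into $1-x$ on label $l'$. Using walks of both parities around the three labels, both $x$ and $1-x$ become available on every label.
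- A variable with three labels then enforces $x+y+(1-z)=1$.
- A variable with one label supplies the constant $1$.

Any finite factor approximation of $\Lambda^*$ would therefore decide, with linear overhead, arbitrary systems of equations $x+y=z$ and $x=1$ over $[0,1]$. Such systems encode general LP feasibility (Průša and Werner, 2015).

## 7 CONCLUSION

For polynomially bounded integer costs and constant $\rho$, the LP relaxation of an associative hierarchical network can be solved to any fixed relative accuracy in almost-linear time. Depth and clique size affect the running time only through the size of the LP. When $\rho=1$, the same time suffices to approach the best MAP guarantee permitted by the Unique Games Conjecture.

These results are asymptotic. The factor $N^{o(1)}$ of the data structure is large, and we have not implemented the algorithm. Lemma 4 does not depend on that data structure, and applies to any method that reaches a stationary point. It remains open whether a small number of ordinary maximum flow computations can do so.
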